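\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{model}{Model}

\begin{document}
\title{Global stability of Cournot oligopoly games with\\
market-share expectations and convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic costs make the best response, adaptive and local monopolistic mechanisms locally stable in a Cournot duopoly with price $1/Q$. With linear costs, each of them fails once there are enough firms. We show that this kind of instability, known since Theocharis, can be removed if every firm expects its market share, instead of its rivals' output, to stay unchanged. The firms move simultaneously a common fraction $K$ of the way, in logarithms, to the resulting targets. For any number of firms, any strictly increasing convex costs and any positive initial outputs, play converges to a Nash equilibrium in two settings. In a single market with log-concave inverse demand or concave revenue, every $K\in(0,1]$ works. In any network of isoelastic markets of elasticity at least one, each with two or more sellers and linked by joint costs, every $K\in(0,1/2]$ works, and the bound $1/2$ is sharp. For unit elasticity and equal initial shares, our error bounds are independent of the costs and logarithmic in the number of firms. A single-market variant also allows inelastic isoelastic demand and rational rivals, provided that an equilibrium with at least two active firms exists.
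\end{abstract}

\section{Models}

A homogeneous good is supplied by $n\ge2$ firms. Firm $i$ produces $q_i(t)$ in period $t$, the total supply is $Q=\sum_iq_i$, and the market share of firm $i$ is $s_i=q_i/Q$. The price $p$ is positive and twice continuously differentiable, with $p'<0$, on an interval $(0,\bar Q)$, where $\bar Q\le\infty$. It tends to zero at $\bar Q$ and vanishes from there on.

Each cost function $C_i$ is convex, lower semicontinuous and strictly increasing, with $C_i(0)=0$. It equals $+\infty$ at negative outputs and, possibly, above a positive capacity. We write $\partial C_i$ for its subdifferential and $C_i^-,C_i^+$ for its one-sided derivatives. A firm with $C_i^+(0)\ge p(0+)$ would never produce, so such firms are left out. An \emph{equilibrium} means a Nash equilibrium with positive supply, and a firm is \emph{active} if it produces there.

Demand is described by the inverse elasticity $\beta=-Qp'/p$ and the curvature $E=-Qp''/p'$. Put $\bar\beta=\max\{1,\beta\}$. We use three conditions, each of which implies the next.
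\begin{itemize}
\item[(D1)] $\bar Q=\infty$, and either $1\le E<2$ everywhere or $p=v/Q$ with $v>0$.
\item[(D2)] $E\le\bar\beta+1/\bar\beta$ everywhere.
\item[(D3)] $E\le\bar\beta+1$ everywhere.
\end{itemize}
An isoelastic price $p=vQ^{-\beta}$ has $E=1+\beta$. It satisfies (D1) if its elasticity $1/\beta$ is at least one, and it always satisfies (D3). Condition (D2) holds if the revenue $Qp(Q)$ is concave ($E\le2$), and also if $p$ is log-concave ($E\le\beta$).

Let
\[
\mu(u,Z)=\max\{0,\ p(Z)+uZp'(Z)\},\qquad 0\le u\le1,
\]
with $\mu=0$ for $Z\ge\bar Q$. This is the marginal revenue, truncated at zero, of a firm that holds the share $u$ of the supply $Z$. If $u<1$ and $\mu>0$, then $u<1/\bar\beta$, and (D3) gives $\partial\mu/\partial Z=p'\,(1+u-uE)<0$. Thus $\mu$ is continuous and nonincreasing in both variables, and for distinct pairs
\begin{equation}\label{mono}
u\le u',\quad Z\le Z',\quad u<1,\quad \mu(u',Z')>0
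\quad\Longrightarrow\quad \mu(u,Z)>\mu(u',Z').
\end{equation}
Profits are therefore quasi-concave in own output, and the equilibria are the solutions of $\mu(s_i,Q)\in\partial C_i(q_i)$, $i=1,\dots,n$.

Li and Su \cite{LS} consider four types of players. A \emph{rational} player responds optimally to the current outputs of its rivals, and a \emph{boundedly rational} player to their previous outputs. An \emph{adaptive} player moves a fixed fraction of the way to the latter response. A \emph{local monopolistic approximation} (LMA) player responds to a linearized price function. The last three all expect their rivals to repeat their outputs. We introduce two types with different expectations.

A \emph{share player} expects to keep its market share. If it plans the output $x$, it forecasts the total supply $x/s_i(t)$. Its \emph{target} $x_i(t)$ is the positive plan that is a Cournot best response to the rival output implied by this forecast:
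\begin{equation}\label{target}
\mu\bigl(s_i(t),\,x_i(t)/s_i(t)\bigr)\in\partial C_i(x_i(t)).
\end{equation}
It then produces
\begin{equation}\label{update}
q_i(t+1)=q_i(t)^{1-K}x_i(t)^K,\qquad 0<K\le1.
\end{equation}
It needs neither the number of its rivals nor their costs, and it remembers only the last period.

For $p=1/Q$ and $C_i(q)=c_iq$, the target is $x_i=s_i(1-s_i)/c_i$. This plan equates the previous marginal revenue $(1-s_i)/Q$ with the slope of $c_ix^2/(2q_i)$. A firm with a linear cost thus acts as if its cost were quadratic, which is how the results of \cite{LS} suggest the mechanism. Moreover, if $K=1/2$ and the best response $R_i=\sqrt{y/c_i}-y$ to $y=Q-q_i$ is positive, then
\[
q_i(t+1)=s_i\sqrt{y/c_i}=(1-s_i)\,q_i+s_i\,R_i .
\]
In this case a share player is an adaptive player whose speed of adjustment equals its market share.

\begin{model}[S]
There is a single market satisfying (D2). All firms follow \eqref{target} and \eqref{update} with the same $K$.
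\end{model}

\begin{model}[M]
There are finitely many markets $m$, with prices $p_m$ satisfying (D1). Each firm sells in some of them, and each market has at least two sellers. The cost $C_i$ depends jointly on the vector $q_i=(q_{im})_m$. It is convex, lower semicontinuous, zero at the origin, finite at some positive vector and infinite outside the nonnegative orthant. It is strictly increasing: $C_i(z)<C_i(z')$ whenever $0\le z\le z'$, $z\ne z'$ and $C_i(z')<\infty$. The target $x_i$ is the positive vector with
\begin{equation}\label{mtarget}
\lambda_i:=\bigl(\mu_m(s_{im},\,x_{im}/s_{im})\bigr)_m\in\partial C_i(x_i),
\end{equation}
and all firms apply \eqref{update} in every market with the same $K$. An equilibrium is required to have positive supply in every market.
\end{model}

The prices $p_m=v_m/Q_m$ describe Cobb--Douglas consumers of several goods, or a network of lottery contests with prizes $v_m$. Joint capacity constraints are allowed. They remain satisfied along trajectories because $q^{1-K}x^K\le(1-K)q+Kx$.

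A \emph{half-share player} expects its growth to be divided evenly between the market and its share. If it plans to multiply its output by $r^2$, it expects both $Q$ and $s_i$ to be multiplied by $r$. It then moves halfway to its plan, in logarithms:
\begin{equation}\label{half}
\mu(r_is_i,\,r_iQ)\in\partial C_i(r_i^2q_i),\qquad q_i(t+1)=r_i\,q_i(t).
\end{equation}
Here $0<r_i\le1/s_i$, and we set $r_i=1/s_i$ if there is no solution in this range.

\begin{model}[HR]
There is a single market satisfying (D3). At least one firm is a half-share player. The remaining firms, if any, are rational players.
\end{model}

We show below that these rules are well defined. Share and half-share players always start from positive feasible outputs, and we call an equilibrium \emph{globally stable} if all such trajectories converge to it. Models M, S and HR are treated in Theorems \ref{thmM}--\ref{thmRate}, Theorem \ref{thmS} and Theorem \ref{thmH}, respectively.

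\section{Method Description}

We first recall what is known about the classical mechanisms.

\begin{proposition}
Let $p=1/Q$. For two firms with costs $c_iq_i^2$, the equilibrium is locally stable in all nine dynamic models of \cite{LS}. With linear costs, it is unstable for two boundedly rational firms whose cost ratio exceeds $3+2\sqrt2$ \cite{Puu91}. For $n$ identical firms with linear costs, it is unstable if they are boundedly rational and $n>4$ \cite{AA}, or LMA players and $n>5$ \cite{BNS}.
\end{proposition}

For identical adaptive players with speed $\kappa$, the relevant eigenvalue is $1-\kappa n/2$, so no fixed speed helps. Instability with many firms goes back to Theocharis \cite{Th}. The remedies studied since then include increasing marginal costs \cite{Fi,LS}, capacity limits \cite{Puu08}, particular mixtures of players \cite{TEXA}, small or vanishing steps \cite{EGG,BLM}, and continuous time \cite{EGG,Gh}. We ask whether one fixed discrete-time mechanism can work for all $n$ and all convex costs.

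The symbolic computations of \cite{LS} treat a fixed number of firms and parameters. Our approach instead eliminates the costs and leaves an identity in one market at a time. We describe it for Model M in four steps. The use of relative entropy comes from proportional response dynamics for price takers \cite{Zh,BDX,CLP}. Evaluating an aggregate at $x_i/s_i$ is also the device behind De Pierro's algorithms in tomography \cite{DP}.

\medskip
Step 1. We check that targets and equilibria exist. Under (D1), $-Qp'(Q)$ is nonincreasing, so $p(0+)=\infty$. The revenue $Qp(Q)$ is positive and concave on $(0,\infty)$, hence nondecreasing. Consequently no truncation occurs in $\mu$, profits are concave in own outputs, and
\begin{equation}\label{bounds}
(1-u)\,p(Z)\le\mu(u,Z)\le p(Z).
\end{equation}
Each $C_i$ grows at least linearly. Condition \eqref{mtarget} says that $x_i$ maximizes the strictly concave function
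\[
\sum_m\int_1^{x_{im}}\mu_m(s_{im},\xi/s_{im})\,d\xi-C_i(x_i).
\]
By \eqref{bounds}, the integrands tend to zero at infinity and to infinity at zero. So the maximizer exists, is unique and is positive.

Next replace each price by $p_m(Q_m+\varepsilon)$ with $\varepsilon>0$. Every best response satisfies $C_i(q_i)\le\sum_mq_{im}p_m(q_{im})$, so it lies in a bounded set independent of $\varepsilon$. Kakutani's theorem gives a Nash equilibrium $q^\varepsilon$, with nonnegative marginal revenues $\lambda_i^\varepsilon\in\partial C_i(q_i^\varepsilon)$. For a positive vector $z_i$ of finite cost,
\[
\lambda_i^\varepsilon\cdot z_i\le C_i(z_i)+\lambda_i^\varepsilon\cdot q_i^\varepsilon
\le C_i(z_i)+\sum_mq^\varepsilon_{im}\,p_m(q^\varepsilon_{im}),
\]
so the $\lambda_i^\varepsilon$ are bounded. In each market some seller has a share of at most $1/2$. By \eqref{bounds}, the prices are bounded, and so $Q_m^\varepsilon+\varepsilon$ stays away from zero. Any limit point $q^*$ as $\varepsilon\to0$ has positive supplies and satisfies the first order conditions. It is therefore an equilibrium.

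\medskip
Step 2. Fix a reference profile $z$ with positive supplies $Z_m$, shares $\sigma_{im}$ and marginal revenues $\lambda^z_{im}=\mu_m(\sigma_{im},Z_m)$. Put
\[
\Gamma=\sum_i(x_i-z_i)\cdot(\lambda_i-\lambda_i^z).
\]
If $z$ is an equilibrium, then $\lambda_i^z\in\partial C_i(z_i)$, and convexity gives $\Gamma\ge0$.

We split $\Gamma$ by markets and drop the index $m$. Define
\[
\Lambda=-Z^2p'(Z),\qquad P(\rho)=\frac{Z\,(p(\rho Z)-p(Z))}{\Lambda},\qquad
b(\rho)=-\rho P'(\rho),
\]
so that $P(1)=0$ and $b(1)=1$. Let $\rho_i=x_i/(s_iZ)$ and $b_i=b(\rho_i)$. The market contributes $\Lambda\sum_iT_i$ to $\Gamma$, where
\[
T_i=(s_i\rho_i-\sigma_i)\bigl(P(\rho_i)-s_ib_i+\sigma_i\bigr).
\]

\medskip
Step 3. Introduce the functions
\[
\varphi(\rho)=\rho-1-\ln\rho,\qquad g(\rho)=1-\rho-\rho P(\rho),\qquad
h(\rho)=P(\rho)+\ln\rho-\varphi(b(\rho)).
\]
All three are nonnegative. Indeed, $g(1)=g'(1)=0$, and $g$ is convex because revenue is concave. It is strictly convex if $E<2$. For $h$, we have $\rho b'/b=1-E(\rho Z)\le0$, whence
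\[
h'(\rho)=\frac{(1-b(\rho))\,(2-E(\rho Z))}{\rho}
\]
is nonpositive for $\rho<1$ and nonnegative for $\rho>1$, while $h(1)=0$.

Expanding $T_i$ and substituting $g$ and $h$ gives
\begin{align*}
T_i={}&s_i\bigl(1-\rho_i-g(\rho_i)\bigr)
+\sigma_i\bigl(1-b_i+\ln b_i+\ln\rho_i-h(\rho_i)\bigr)\\
&+s_i\sigma_i\bigl(\sqrt{\rho_i}-\sqrt{b_i}\bigr)^2
-\bigl(s_i\sqrt{\rho_ib_i}-\sigma_i\bigr)^2 .
\end{align*}
Let $w=\sum_is_i\sqrt{\rho_i}$. Since both $s$ and $\sigma$ sum to one,
\[
\sum_is_i\rho_i+\sum_j\sigma_jb_j
=\sum_{i,j}s_i\sigma_j\bigl(\sqrt{\rho_i}-\sqrt{b_j}\bigr)^2+2w\sum_j\sigma_j\sqrt{b_j}.
\]
Also $2-2w\sqrt{b_j}+\ln b_j=-2\varphi(w\sqrt{b_j})-2\ln w$. When the $T_i$ are summed, the diagonal terms of the double sum cancel, and we obtain the identity
\begin{equation}\label{identity}
\sum_iT_i=\sum_i\sigma_i\ln\rho_i-2\ln w-D,
\end{equation}
where
\begin{equation}\label{D}
\begin{split}
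D={}&\sum_i\Bigl[\bigl(s_i\sqrt{\rho_ib_i}-\sigma_i\bigr)^2+s_ig(\rho_i)
+\sigma_ih(\rho_i)+2\sigma_i\varphi\bigl(w\sqrt{b_i}\bigr)\Bigr]\\
&+\sum_{i\ne j}s_i\sigma_j\bigl(\sqrt{\rho_i}-\sqrt{b_j}\bigr)^2
\end{split}
\end{equation}
is a sum of nonnegative terms.

\medskip
Step 4. By \eqref{update},
\begin{equation}\label{next}
s_i(t+1)=\frac{s_i\rho_i^K}{\sum_js_j\rho_j^K},\qquad
\frac{Q(t+1)}{Z}=\Bigl(\frac{Q(t)}{Z}\Bigr)^{1-K}\sum_js_j\rho_j^K .
\end{equation}
If $K\le1/2$, Jensen's inequality gives $\sum_js_j\rho_j^K\le w^{2K}$. The relative entropy $\sum_i\sigma_i\ln(\sigma_i/s_i)$, with $0\ln0=0$, then has increment at most $K(2\ln w-\sum_i\sigma_i\ln\rho_i)$. We restore the market index and define
\[
L(t)=\sum_m\Lambda_m\sum_i\sigma_{im}\ln\frac{\sigma_{im}}{s_{im}(t)}\ \ge0 .
\]
From \eqref{identity}, for every reference profile $z$ and every $K\le1/2$,
\begin{equation}\label{lyap}
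L(t+1)\le L(t)-K\,\Gamma(t)-K\sum_m\Lambda_mD_m(t).
\end{equation}

\section{Stability Analysis}

\subsection{Model M}

Let $K\le1/2$, and take any equilibrium $q^*$ as the reference profile. Then $\Gamma\ge0$, so \eqref{lyap} shows that $L$ is nonincreasing and that $D_m(t)\to0$ for every $m$. Fix a market. Since $L$ is bounded, the shares of its active firms stay away from zero.

We claim that $\rho_i\to1$ for every active firm. If $E<2$, this follows from $g(\rho_i)\to0$ and the strict convexity of $g$. Suppose that $p=v/Q$, so that $b_i=1/\rho_i$. A sole active firm would have zero marginal revenue and positive marginal cost. Hence there is another active firm $j$. By \eqref{D},
\[
w/\sqrt{\rho_i}\to1,\qquad w/\sqrt{\rho_j}\to1,\qquad
\sqrt{\rho_i}-1/\sqrt{\rho_j}\to0.
\]
The first two limits give $\rho_i/\rho_j\to1$, and the third then gives $\rho_i\to1$.

The first term of \eqref{D} now yields $s_i\to\sigma_i$ for the active firms, and hence for all firms. The term containing $\varphi$ yields $w\to1$, so $s_i\sqrt{\rho_i}\to0$ for each inactive firm. As $\rho^K\le1+\sqrt\rho$, it follows that $\sum_js_j\rho_j^K\to1$. Taking logarithms in the second equation of \eqref{next}, we get $Q(t)\to Q^*$. Thus $q(t)\to q^*$. Since $q^*$ was arbitrary, the equilibrium is unique.

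\medskip
Now let $1/2<K\le1$. We construct a duopoly whose shares cycle. Put $\omega=2^{1/(2K)}\in(1,2)$ and $N=2\ell$, where $\ell$ is a large integer. Define $N$-periodic sequences by
\[
\alpha_j=\max\{2^{\ell-j},1\}\quad(0\le j<N),\qquad
\eta_j=(\alpha_j/\alpha_{j+1})^{1/(2K)},\qquad \xi_j=\alpha_j/\eta_j .
\]
Then $\eta_j=\omega$ for $0\le j<\ell$, $\eta_j=1$ for $\ell\le j\le N-2$, and $\eta_{N-1}=\omega^{-\ell}$. For $0<k<N$ consider
\[
S_k=\sum_{j=0}^{N-1}\xi_j\,(2\eta_j-\eta_{j-k}-\eta_{j+k}).
\]
One of $k$ and $N-k$ is at least $\ell$, so the term $j=0$ is at least $2^\ell(\omega-1)/\omega$. The terms with $0<j<\ell$ are nonnegative. The remaining terms add up to at least $-2\omega(\ell+\omega^\ell)$. Since $\omega<2$, we can fix $\ell$ so that $S_k>0$ for all these $k$.

Take $2N$ markets $(j,1)$ and $(j,2)$, $0\le j<N$, each with price $1/Q$. In market $(j,i)$ call firm $i$ small and its rival large. We want the ratio of the small output to the large output in period $t$ to be $\varepsilon\alpha_{j+t}$, and the two targets to be $\varepsilon\xi_{j+t}$ and $\eta_{j+t}$. This agrees with \eqref{update}, because
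\[
(\varepsilon\alpha_j)^{1-K}(\varepsilon\xi_j/\eta_j)^K=\varepsilon\alpha_{j+1}.
\]
It remains to find costs that produce these targets. Here $\mu(s,x/s)=s(1-s)/x$. Put $e_j=\varepsilon\alpha_j/(1+\varepsilon\alpha_j)^2$. For either firm, listing first the markets in which it is small, \eqref{mtarget} requires $\lambda^t\in\partial C(x^t)$, where
\[
x^t=\bigl((\varepsilon\xi_{j+t})_j,\ (\eta_{j+t})_j\bigr),\qquad
\lambda^t=\Bigl(\Bigl(\frac{e_{j+t}}{\varepsilon\xi_{j+t}}\Bigr)_j,\
\Bigl(\frac{e_{j+t}}{\eta_{j+t}}\Bigr)_j\Bigr).
\]
Since $\alpha_j=\xi_j\eta_j$,
\[
\frac{(\lambda^{t+k}-\lambda^t)\cdot x^{t+k}}{\varepsilon}
=\sum_j\frac{e_j}{\varepsilon}\Bigl(2-\frac{\xi_{j+k}}{\xi_j}-\frac{\eta_{j+k}}{\eta_j}\Bigr)
\longrightarrow S_k>0\qquad(\varepsilon\to0).
\]
So for small $\varepsilon$, the convex and strictly increasing cost $C(z)=\max_{0\le t<N}\lambda^t\cdot z$, $z\ge0$, has gradient $\lambda^t$ at $x^t$. Targets are unique, so the trajectory that starts with the prescribed ratios keeps them forever. Its shares do not converge. We have proved the following theorem.

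\begin{theorem}\label{thmM}
Model M, whose demands satisfy {\rm(D1)}, has a unique equilibrium. If $0<K\le1/2$, it is globally stable for any numbers of firms and markets and all strictly increasing convex joint costs. For every $K\in(1/2,1]$, global stability fails in some instance with two firms, constant returns to scale and the price $1/Q$ in every market.
\end{theorem}

Inequality \eqref{lyap} also bounds the speed of convergence. Let $p_m=v_m/Q_m$, $V=\sum_mv_m$ and $K=1/2$, and let the sellers in each market start with equal shares. Then $\Lambda_m=v_m$ and $\rho_ib_i=1$, and $L(0)\le V\ln n$ for every reference profile. Summing \eqref{lyap} with $z=q^*$ gives
\begin{equation}\label{rate}
\sum_{t=0}^\infty\ \sum_m\frac{v_m}{V}\sum_i\bigl(s_{im}(t)-s^*_{im}\bigr)^2\le2\ln n,
\end{equation}
where $s^*$ denotes the equilibrium shares.

To bound the incentives to deviate, let $\bar x$ be the average of the targets of the first $T$ periods, and suppose that $\delta=2\ln n/T\le1$. Since $(x_i-z_i)\cdot\lambda_i\ge C_i(x_i)-C_i(z_i)$, averaging \eqref{lyap} and using convexity gives, for every positive feasible $z$,
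\begin{equation}\label{minty}
\sum_i\bigl[C_i(\bar x_i)-C_i(z_i)+(z_i-\bar x_i)\cdot\lambda_i^z\bigr]\le\delta V .
\end{equation}
Suppose that firm $i$ deviates from $\bar x_i$ to a feasible vector $\bar x_i+d$. In a given market, let $X$ be the supply at $\bar x$ and $y$ the output of the rivals. The revenue of the firm there changes by $G=vyd/(X(X+d))\le v$. Fix $0<\tau\le1/2$. Let $z$ agree with $\bar x$ for the rivals, and define $z_i$ market by market as follows.
\begin{itemize}
\item If $d\le0$, put $z_i=\bar x_i+\tau d$. As $(X+\tau d)^2\ge X(X+d)$, we have $(z_i-\bar x_i)\lambda_i^z\ge\tau G$.
\item If $d>0$, put $z_i=\bar x_i+\tau dX/(X+d)$. Then $(z_i-\bar x_i)\lambda_i^z\ge\tau G/(1+\tau)^2\ge\tau G-2\tau^2v$.
\end{itemize}
Since $z_i\le\bar x_i+\tau d$ in all markets, $C_i(z_i)-C_i(\bar x_i)\le\tau\,(C_i(\bar x_i+d)-C_i(\bar x_i))$. By \eqref{minty}, the deviation raises profit by at most $(\delta/\tau+2\tau)V$. For $\tau=\sqrt\delta/2$ this equals $3\sqrt\delta\,V$.

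\begin{theorem}\label{thmRate}
In Model M, let $p_m=v_m/Q_m$ for all $m$, let $K=1/2$, and let the initial shares in each market be equal. Then \eqref{rate} holds. Moreover, if $0<\varepsilon\le1$ and $T\ge18\,\varepsilon^{-2}\ln n$, no firm can gain more than $\varepsilon\sum_mv_m$ by deviating from the average of the first $T$ target profiles. Neither bound depends on the costs or on the number of markets.
\end{theorem}

For comparison, Elkind, Ghosh and Goldberg \cite{EGG} study adaptive players in one market with $p=1/Q$. They obtain convergence with a speed of order $x_{\min}^3/(n(1+B))$, where $x_{\min}$ is an imposed lower bound on outputs and $B$ bounds the $C_i''$. They also show that the speed must shrink as $n$ or the cost asymmetry grows. Cheung, Leonardos and Piliouras \cite{CLP} find chaos under gradient adjustment. They recover convergence in several markets by making the firms price takers, so their limit is a competitive equilibrium. Share players take their market power into account and converge to the Nash equilibrium.

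\subsection{Model S}

In a single market, the full step $K=1$ and many more demands can be allowed. We use the inverses of the share functions of Cornes and Hartley \cite{CH}. For $0<u<1$, let $\Theta_i(u)$ be the supply $Z>0$ with $\mu(u,Z)\in\partial C_i(uZ)$. There is at most one by \eqref{mono}. We show that it exists and that
\begin{equation}\label{two}
\Theta_i(u)\ \text{is strictly decreasing},\qquad
\frac{u}{1-u}\,\Theta_i(u)\ \text{is strictly increasing}.
\end{equation}

Along a curve $Z=k(1-u)/u$ with $k>0$, the output $uZ$ decreases in $u$. Wherever $\mu>0$ on this curve,
\[
\frac{d\mu}{du}=\frac{-Zp'(Z)}{u(1-u)}\,(1+u^2-uE)>0,
\]
because $u<1/\bar\beta$ and (D2) give $E<u+1/u$. Hence, if $\mu\ge C_i^-(uZ)$ at one point of the curve, then $\mu>C_i^+(uZ)$ at all its points with larger $u$.

Choose $Z_0$ with $p(Z_0)>C_i^+(0)$. Then $\mu(u_0,Z_0)>C_i^+(u_0Z_0)$ for all small $u_0$. Following the curves through these points, we find for every $u$ a supply at which marginal revenue exceeds marginal cost. For large $Z$ the opposite is true, so $\Theta_i(u)$ exists. Following the curve through $(u,\Theta_i(u))$ proves the second part of \eqref{two}. Finally, if $u<u'$ and $\Theta_i(u)\le\Theta_i(u')$, the larger output would have the smaller marginal cost by \eqref{mono}, which is impossible. This proves the first part.

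Put $F_i=\Theta_i^K$. It also satisfies \eqref{two}, since $K\le1$, and \eqref{two} forces it to be continuous. We extend it to $[0,1]$ by its limits, allowing the value $\infty$. Write
\[
f_i=F_i(s_i),\qquad \bar f=\sum_js_jf_j,\qquad
\bar f_{-i}=\sum_{j\ne i}\frac{s_jf_j}{1-s_i},
\]
and mark the next period by a prime. The target is $s_i\Theta_i(s_i)$, so Model S becomes
\[
s_i'=\frac{s_if_i}{\bar f},\qquad Q'=Q^{1-K}\bar f .
\]
The odds $s_i/(1-s_i)$ are multiplied by $f_i/\bar f_{-i}$. By \eqref{two}, whenever $0<s_i<1$,
\begin{equation}\label{between}
f_i'\ \text{lies strictly between}\ f_i\ \text{and}\ \bar f_{-i},
\quad\text{or else}\quad f_i'=f_i=\bar f_{-i}=\bar f .
\end{equation}
In words, each firm's forecast of the total supply moves toward an average of its rivals' forecasts.

It follows that $\min_if_i$ is nondecreasing and that $\max_if_i$ is nonincreasing, with a limit $A>0$. Let $\Omega$ be the set of limit points of $s(t)$. It is compact, it is mapped into itself by $s\mapsto s'$, and $\max_if_i=A$ on $\Omega$.

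Suppose that $\bar f<A$ throughout $\Omega$. Then $\bar f(t)\le A-\delta$ for some $\delta>0$ and all large $t$. A firm with $F_i(0)\ge A$ then gains share whenever its share is small enough. In any period, a share is multiplied by at least $\min_jf_j(0)/\max_jf_j(0)$, where $f_j(0)$ are the initial values. So the share of such a firm stays away from zero. Now take $s\in\Omega$ and any firm $i$.
\begin{itemize}
\item If $F_i(0)<A$, then $f_i'<A$ because $F_i$ is decreasing.
\item If $s_i=1$, then $f_i'=f_i=\bar f<A$.
\item Otherwise $0<s_i<1$, and \eqref{between} gives $f_i'<A$.
\end{itemize}
This contradicts $s'\in\Omega$.

Hence $\bar f=A$ at some $\sigma\in\Omega$, that is, $F_i(\sigma_i)=A$ whenever $\sigma_i>0$. Every $s\in\Omega$ satisfies $F_i(s_i)\le A$, so $s_i\ge\sigma_i$ for all $i$, and $s=\sigma$. Therefore $s(t)\to\sigma$, $\bar f(t)\to A$ and $Q(t)\to Q^*=A^{1/K}$.

We pass to the limit in \eqref{target}. If $\sigma_i>0$, we get $\mu(\sigma_i,Q^*)\in\partial C_i(\sigma_iQ^*)$. If $\sigma_i=0$, then $\Theta_i(0+)\le Q^*$, and we get $p(Q^*)\le p(\Theta_i(0+))\le C_i^+(0)$. So the limit is an equilibrium.

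Finally, compare two distinct equilibria with supplies $Q\le\tilde Q$ and shares $\sigma,\tilde\sigma$. If $\sigma\ne\tilde\sigma$, some firm has $\sigma_i<\tilde\sigma_i$, and its first order conditions contradict \eqref{mono}. If $\sigma=\tilde\sigma$, the same contradiction arises for any firm with $0<\sigma_i<1$. We have obtained the following result.

\begin{theorem}\label{thmS}
In Model S, every trajectory converges to an equilibrium, for every $n\ge2$, all strictly increasing convex costs and every $K\in(0,1]$. This holds under {\rm(D2)}, and in particular whenever $p$ is log-concave or revenue is concave. If at least two firms are active in the limit, the equilibrium is unique and hence globally stable.
\end{theorem}

The theorem covers the linear demand of Theocharis \cite{Th} and Fisher \cite{Fi}, and the demand $1/Q$ of Puu \cite{Puu91}. In Puu's duopoly, where best responses can be chaotic, share players with $K=1$ reach the equilibrium exactly in two periods, since $q_1(1)/q_2(1)=c_2/c_1$.

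For elastic demands, no weaker condition can give global stability. Suppose that $\beta<1$ everywhere and $E>2$ somewhere. For small $\varepsilon$, the function $xp(x+\varepsilon)$ is strictly increasing, is $o(x)$ at infinity, and is not concave. Hence $xp(x+\varepsilon)-cx$ has two maximizers for some $c>0$, and both are positive because $p$ is decreasing. Give one firm the cost $cx$, and give a second firm the capacity $\varepsilon$ and a sufficiently small linear cost. This duopoly has two positive equilibria, so no mechanism that rests at equilibria is globally stable.

\subsection{Model HR}

Call a pair $(u,Z)\in[0,1]\times(0,\infty)$ \emph{acceptable} for firm $i$ if $\mu(u,Z)\in\partial C_i(uZ)$, or if $u=1$ and $\mu(1,Z)\ge C_i^-(Z)$. These pairs form a relatively closed set. For two distinct acceptable pairs,
\begin{equation}\label{opp}
(u-u')(Z-Z')<0\qquad\text{unless}\quad u=u'\in\{0,1\}.
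\end{equation}
Otherwise we could assume $u\le u'$, $Z\le Z'$, $u<1$ and $u'>0$. Then $uZ<u'Z'$, so $\mu(u',Z')\ge C_i^-(u'Z')\ge\mu(u,Z)$. Since $C_i^-(u'Z')>0$, this contradicts \eqref{mono}.

By \eqref{mono}, $\mu(rs_i,rQ)$ is strictly decreasing in $r$ as long as it is positive. For any fixed $Z$ and small $r$ it is at least $\mu(rs_i,Z)$, so it tends to $p(0+)>C_i^+(0)$ as $r\to0$. Hence rule \eqref{half} determines $r_i$ uniquely, and $(r_is_i,r_iQ)$ is acceptable.

The rational players face a positive outside supply, so their profits are continuous and quasi-concave. Their best responses are bounded because $p$ tends to zero, and mutual best responses exist by Kakutani's theorem. For these players we put $r_i=1$. Then $(r_is_i,r_iQ)$ is acceptable for every firm.

Let $q^*$ be an equilibrium with at least two active firms. Choose the unit of output so that $Q^*=1$, and write $q_i^*=\sigma_i<1$. Each pair $(\sigma_i,1)$ is acceptable. Let $W$ be the sum of $q_i-\sigma_i\ln q_i$ over the half-share players. For every firm, direct expansion gives
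\[
q_i(r_i-1)-\sigma_i\ln r_i
=\frac{(r_is_i-\sigma_i)(r_iQ-1)}{r_i}-(s_i-\sigma_i)(Q-1)-\sigma_i\varphi(1/r_i).
\]
The left side vanishes for a rational player, and the middle terms on the right sum to zero. Hence
\begin{equation}\label{W}
W(t+1)-W(t)=\sum_{i=1}^n\frac{(r_is_i-\sigma_i)(r_iQ-1)}{r_i}
-\sum_{i=1}^n\sigma_i\varphi(1/r_i).
\end{equation}
By \eqref{opp}, every term on the right makes a nonpositive contribution. Since $W$ is bounded below, all of them tend to zero. In particular, $r_i\to1$ for every active firm.

As $W$ is nonincreasing, the outputs of the half-share players are bounded, and so $Q$ is bounded. If one of them is active, its output also stays away from zero. If none is active, then in each period some rational player has $s_i<\sigma_i$, and \eqref{opp} gives $Q>1$. In both cases $Q$ stays away from zero.

At any limit point of $q(t)$, the pair $(s_i,Q)$ of an active firm is thus acceptable and satisfies $(s_i-\sigma_i)(Q-1)=0$. Since $0<\sigma_i<1$, \eqref{opp} forces $s_i=\sigma_i$ and $Q=1$. So the only limit point is $q^*$.

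The required equilibrium exists if $p=vQ^{-\beta}$ with $1\le\beta<n$. In this case the share $u_i(Z)<1/\beta$ that solves $\mu(u,Z)\in\partial C_i(uZ)$ is continuous in $Z$. It tends to $1/\beta$ as $Z\to0$ and to zero as $Z\to\infty$. The shares therefore sum to one at some $Z$. We arrive at the last theorem.

\begin{theorem}\label{thmH}
In Model HR, whose demand satisfies {\rm(D3)}, any equilibrium with at least two active firms is globally stable, for all strictly increasing convex costs, any positive number of half-share players and any number of rational players. Such an equilibrium exists whenever $p=vQ^{-\beta}$ with $1\le\beta<n$.
\end{theorem}

The closest earlier result is in continuous time. Ghosh \cite[Theorems 5.1 and 8.10]{Gh} proves convergence of continuous best response dynamics in a comparable class of aggregative games, including isoelastic oligopolies. His Lyapunov function scales the total action and a player's share in the same proportion, so the point $(r_is_i,r_iQ)$ already appears there as a tool of proof. Theorem \ref{thmH} shows that, used as a decision rule, it gives convergence in discrete time with no step size to choose.

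\begin{thebibliography}{99}
\bibitem{AA} E. Ahmed and H. N. Agiza. Dynamics of a Cournot game with $n$-competitors. \emph{Chaos, Solitons \& Fractals}, 9:1513--1517, 1998.
\bibitem{BDX} B. Birnbaum, N. R. Devanur, and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. In \emph{Proc. ACM EC}, pages 127--136, 2011.
\bibitem{BNS} G. I. Bischi, A. K. Naimzada, and L. Sbragia. Oligopoly games with local monopolistic approximation. \emph{J. Econ. Behav. Organ.}, 62:371--388, 2007.
\bibitem{BLM} M. Bravo, D. S. Leslie, and P. Mertikopoulos. Bandit learning in concave $N$-person games. arXiv:1810.01925, 2018.
\bibitem{CLP} Y. K. Cheung, S. Leonardos, and G. Piliouras. Learning in markets: Greed leads to chaos but following the price is right. arXiv:2103.08529, 2021.
\bibitem{CH} R. Cornes and R. Hartley. The geometry of aggregative games. Discussion Paper EDP-0514, University of Manchester, 2005.
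\bibitem{DP} A. R. De Pierro. On the relation between the ISRA and the EM algorithm for positron emission tomography. \emph{IEEE Trans. Med. Imaging}, 12:328--333, 1993.
\bibitem{EGG} E. Elkind, A. Ghosh, and P. W. Goldberg. Continuous-time best-response and related dynamics in Tullock contests with convex costs. arXiv:2402.08541, 2024.
\bibitem{Fi} F. M. Fisher. The stability of the Cournot oligopoly solution: The effects of speeds of adjustment and increasing marginal costs. \emph{Rev. Econ. Stud.}, 28:125--135, 1961.
\bibitem{Gh} A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.
\bibitem{LS} X. Li and L. Su. Stability of Cournot duopoly games with isoelastic demands and quadratic costs. arXiv:2112.05948, 2021.
\bibitem{Puu91} T. Puu. Chaos in duopoly pricing. \emph{Chaos, Solitons \& Fractals}, 1:573--581, 1991.
\bibitem{Puu08} T. Puu. On the stability of Cournot equilibrium when the number of competitors increases. \emph{J. Econ. Behav. Organ.}, 66:445--456, 2008.
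\bibitem{Th} R. D. Theocharis. On the stability of the Cournot solution on the oligopoly problem. \emph{Rev. Econ. Stud.}, 27:133--134, 1960.
\bibitem{TEXA} F. Tramontana, A. Elsadany, B. Xin, and H. Agiza. Local stability of the Cournot solution with increasing heterogeneous competitors. \emph{Nonlinear Anal. Real World Appl.}, 26:150--160, 2015.
\bibitem{Zh} L. Zhang. Proportional response dynamics in the Fisher market. \emph{Theoret. Comput. Sci.}, 412:2691--2698, 2011.
\end{thebibliography}
\end{document}
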